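# How Much Memory Does Value-Based Baseline Bootstrapping Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based safe policy improvement with baseline bootstrapping replaces each rarely seen state-action pair by an estimate of the baseline's value. Its guarantee holds for a policy that hands control to the baseline for good after playing one such pair, and that therefore carries one bit of memory. We determine what is lost without this bit. Let $H$ be the effective horizon, let $\eta\le R_{max}$ bound the error of the value estimates, and let the model be exact on the other pairs. For learners given these inputs, the minimax regret against the best handover policy is $\Theta(\eta)$ with one bit of memory, $\Theta(\eta\sqrt H)$ with time-dependent Markov policies, and $\Theta(\eta H)$ with stationary policies. The lower bounds hold even when the errors are independent and centred. The middle rate is attained by a randomized algorithm that compares the estimated gain with a threshold following a random walk. We also determine the effect of model errors.

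## 1. Introduction

Batch Reinforcement Learning (RL) trains a policy from a fixed dataset, in which some actions are much better documented than others. Safe Policy Improvement with Baseline Bootstrapping (SPIBB) deals with the poorly documented ones by falling back on a baseline policy.

An early version of that work (Anonymous, 2018), called the source paper below, introduces two value-based algorithms. Both plan in a model where a rare state-action pair ends the episode and pays the estimated value of the baseline. They differ at deployment:

- $Q^{\pi_b}$-SPIBB-1 gives the rest of the trajectory to the baseline after the first rare pair. It is proved safe, and near optimal among such handover policies.
- $Q^{\pi_b}$-SPIBB-$\infty$ keeps following the trained stationary policy. It has no guarantee, but is the safer of the two in the experiments.

The source paper regards the handover as a practical drawback, and one may hope to remove it at no cost. In a known MDP, the performance of any history-dependent policy is matched by a Markov policy (Derman & Strauch, 1966), and under discounting by a stationary one. We show that removing the handover does have a cost when the baseline's values are estimated, and we compute this cost up to constants.

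Section 2 fixes the notation and separates two accuracies that the source paper ties together: $\epsilon$ for the model on frequent pairs, and $\eta$ for the values on rare pairs.

Section 3 gives the upper bounds. A handover pays the error $\eta$ once, and an optimistic stationary policy pays it $H$ times. A randomized learner that knows the baseline can produce a time-dependent Markov policy that pays it only $O(\sqrt H)$ times. The section ends with the related work.

Section 4 proves that no learner can improve the order of these rates when $H\ge6$, $\epsilon\le 1/H$ and $\eta\le R_{max}$. On our examples, a stationary policy collects an $O(1/H)$ fraction of the available improvement, and a Markov policy an $O(1/\sqrt H)$ fraction. These lower bounds concern learners that know the rare pairs through value estimates, sampled returns, and a limited number of one-step transitions. They do not cover learners that read complete baseline trajectories.

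Section 5 concludes. The Appendix contains all proofs.

## 2. Background

### 2.1. The MDP framework

The environment is a finite MDP $M^*=\langle\mathcal X,\mathcal A,R^*,P^*,\gamma\rangle$ with initial state $x_0$ and rewards in $[-R_{max},R_{max}]$. We write $H=1/(1-\gamma)$ and $V_{max}=HR_{max}$. The expected discounted return of a policy $\pi$ in $M^*$ is $\rho(\pi)$. The baseline $\pi_b$ is a stationary policy with value functions $V^b$ and $Q^b$.

We compare three classes of stochastic policies, and attach an exponent $\alpha$ to each:

- *history-dependent* policies, with $\alpha=0$;
- *Markov* policies $\pi_t(a|x)$, which see the state and the time, with $\alpha=1/2$;
- *stationary* policies $\pi(a|x)$, with $\alpha=1$.

### 2.2. Value-based bootstrapping

Let $\mathfrak B\subseteq\mathcal X\times\mathcal A$ be the set of bootstrapped pairs. A *value-based input* consists of $\pi_b$, the set $\mathfrak B$, a model $(\widehat P,\widehat R)$ outside $\mathfrak B$, and a table $\widehat Q$ on $\mathfrak B$. It is *$(\epsilon,\eta)$-accurate* if

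$$
\begin{cases}
\|P^*(\cdot|x,a)-\widehat P(\cdot|x,a)\|_1\le\epsilon,\quad |R^*(x,a)-\widehat R(x,a)|\le\epsilon R_{max} & \text{for }(x,a)\notin\mathfrak B,\\
|Q^b(x,a)-\widehat Q(x,a)|\le\eta & \text{for }(x,a)\in\mathfrak B.
\end{cases}\tag{1}
$$

A *learner* maps its input to a policy. It may be randomized, and it knows $\gamma$, $R_{max}$, $\epsilon$ and $\eta$.

The bootstrapped MDP $\tilde M$ agrees with $M^*$ outside $\mathfrak B$. In $\tilde M$, a pair $(x,a)\in\mathfrak B$ pays $Q^b(x,a)$ and terminates. A policy of $\tilde M$ has the same performance in $M^*$ if it hands over to $\pi_b$ after its first bootstrapped pair. Let $\tilde V$ be the optimal value function of $\tilde M$, let $\tilde\rho=\tilde V(x_0)$, and define

$$\operatorname{Reg}(\pi)=\tilde\rho-\rho(\pi).$$

Since $\tilde\rho\ge\rho(\pi_b)$, a regret of at most $\zeta$ implies $\zeta$-approximate safety.

Theorems 2 and 3 of the source paper use the data only through (1), with $\eta=\epsilon V_{max}$. They give $\operatorname{Reg}\le2\epsilon HV_{max}$ for $Q^{\pi_b}$-SPIBB-1. We keep the two accuracies apart because they have different origins. The user sets $\epsilon$ by choosing the count threshold that defines $\mathfrak B$, whereas $\eta$ is imposed by the rarest pairs of the dataset.

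## 3. Bootstrapping without handover

### 3.1. Optimistic methodology

All our algorithms use the same backup. With $\Delta=\epsilon V_{max}$, define for $f:\mathcal X\to[-V_{max},V_{max}]$

$$
(Ff)(x,a)=\begin{cases}\min\{V_{max},\ \widehat R(x,a)+\gamma\sum_{x'}\widehat P(x'|x,a)f(x')+\Delta\}&\text{if }(x,a)\notin\mathfrak B,\\ \min\{V_{max},\ \widehat Q(x,a)+\eta\}&\text{if }(x,a)\in\mathfrak B.\end{cases}
$$

Value iteration computes the unique solutions of

$$W(x)=\max_a(FW)(x,a),\qquad W_b(x)=\sum_a\pi_b(a|x)(FW_b)(x,a).\tag{2}$$

Let $\sigma(x)$ be an action attaining the maximum.

### 3.2. Stationary SPIBB

**Theorem 1** (Near optimality with and without handover). *On an $(\epsilon,\eta)$-accurate input:*

1. *following $\sigma$ up to and including the first bootstrapped pair, and $\pi_b$ afterwards, has regret at most $2\max\{\eta,\ \epsilon HV_{max}\}$;*
2. *following $\sigma$ forever has regret at most $2\max\{\eta H,\ \epsilon HV_{max}\}$.*

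The first item is a small refinement of the source paper's analysis. When $\eta=\epsilon V_{max}$, the second gives a stationary policy exactly the guarantee of $Q^{\pi_b}$-SPIBB-1, without using $\pi_b$. The bonus $\Delta$ matters here, as the unmodified algorithm can be worse by a factor of order $H$.

**Proposition 1** (Failure of $Q^{\pi_b}$-SPIBB-$\infty$). *If $H\ge6$ and $0<\epsilon\le H^{-2}$, there is an MDP with an $(\epsilon,0)$-accurate input on which $Q^{\pi_b}$-SPIBB-$\infty$ performs $\epsilon H^2V_{max}/5$ below the baseline.*

### 3.3. Time-dependent SPIBB

A natural substitute for the handover is to follow $\sigma$ where the estimated gain $W-W_b$ exceeds a threshold, and $\pi_b$ elsewhere. Each change of controller may then cost about $\eta$, and the dynamics may push the state across a fixed threshold at every step.

Algorithm 1 lets the threshold follow a reflected random walk with steps of order $\eta$. The average overshoot at a crossing pays for the change of controller. The remaining loss is the height of the walk, which is of order $\eta\sqrt H$.

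> **Algorithm 1** Random-threshold SPIBB
>
> **Data:** a value-based input and its accuracies $\epsilon\ge0$, $\eta>0$.
>
> Compute $W$, $W_b$ and $\sigma$ from (2).
>
> Draw independent exponential variables $Z_0,Z_1,\dots$ of mean 1.
>
> Set $Y_{-1}=0$, $\ Y_t=(Y_{t-1}-1)_++Z_t$, and $\theta_t=2\eta(1+Y_t)$.
>
> **return** the Markov policy that plays $\sigma(x)$ at time $t$ if $W(x)-W_b(x)>\theta_t$, and $\pi_b(\cdot|x)$ otherwise.

The thresholds are drawn once, at training time, and are shared by all trajectories.

**Theorem 2** (Near optimality of random-threshold SPIBB). *On an $(\epsilon,\eta)$-accurate input, the output $\pi$ of Algorithm 1 satisfies*

$$\mathbb E\operatorname{Reg}(\pi)\le2\epsilon HV_{max}+7\eta\sqrt H.$$

*For $\delta\in(0,1)$ and $\Lambda=\log(2/\delta)$, with probability at least $1-\delta$ over the thresholds,*

$$\operatorname{Reg}(\pi)\le2\epsilon HV_{max}+\eta\big(7\sqrt{H\Lambda}+4\Lambda+4\big).$$

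### 3.4. Discussion

Table 1 summarizes these bounds and the matching ones of Section 4.

| Output policy | Minimax regret | Returns needed per bootstrapped pair for regret $\zeta$ |
|---|---|---|
| One bit of memory, or more | $\Theta(\eta)$ | $\tilde\Theta(V_{max}^2/\zeta^2)$ |
| Markov | $\Theta(\eta\sqrt H)$ | $\tilde\Theta(HV_{max}^2/\zeta^2)$ |
| Stationary | $\Theta(\eta H)$ | $\tilde\Theta(H^2V_{max}^2/\zeta^2)$ |

*Table 1: Rates for an exact model outside $\mathfrak B$, with $\eta\le R_{max}$ and $\zeta$ small enough (Theorem 4 and Corollary 1).*

The published SPIBB paper (Laroche et al., 2019) retains only the policy-based algorithms, whose count threshold is studied further by Wienhöft et al. (2023). Sharma et al. (2025) use estimates of the baseline's values to decide where to defer to it. These works bound the loss relative to the baseline. Our criterion also asks for near optimality, without which returning $\pi_b$ would suffice.

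The loss of order $\eta H$ for a policy that is greedy with respect to approximate values is classical (Singh & Yee, 1994). Scherrer & Lesner (2012) are the closest in spirit to our work. They show that non-stationary policies save a factor $H$ in approximate value and policy iteration. Their tightness examples concern those particular algorithms. Our lower bounds hold for all learners with the stated inputs, and show that dependence on time saves exactly a factor $\sqrt H$ in our problem. To our knowledge, both directions of this square-root law are new.

It is known that memory can help under partial observability (Singh et al., 1994), in robust MDPs (Wiesemann et al., 2013), and in Bayesian offline RL (Ghosh et al., 2022). We follow the last of these in viewing model uncertainty as a hidden state. Our examples hide a random subset of a large set of states, as do Foster et al. (2022). The Markov lower bound uses the cycle, the standard example in which expansion is of the order of the square root of the spectral gap. Algorithm 1 borrows two ideas from online learning: exponential perturbations (Kalai & Vempala, 2005) and random-walk perturbations (Devroye et al., 2013).

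## 4. Lower bounds

### 4.1. Observation setting

The learner receives $\pi_b$, $\mathfrak B$, and the exact model outside $\mathfrak B$. For every $(x,a)\in\mathfrak B$, it also receives the following observations, all independent:

- an estimate $\widehat Q(x,a)$, uniform on $[Q^b(x,a)-\eta,\ Q^b(x,a)+\eta]$;
- the discounted returns of $N$ trajectories that start with $(x,a)$ and then follow $\pi_b$;
- $n$ one-step transitions from $(x,a)$.

Any of the three may be omitted by taking $\eta=\infty$, $N=0$ or $n=0$. When $N=n=0$, this is a $(0,\eta)$-accurate value-based input. We set

$$\xi=\min\Big\{R_{max},\ \eta,\ \frac{V_{max}}{\sqrt N},\ \frac{V_{max}}{\sqrt{Hn}}\Big\}.$$

### 4.2. Failure of memoryless policies

Our examples conceal a cost of order $\xi$ that is paid whenever the baseline's action follows the other action. The state reveals almost nothing to the learner about the previous action. A handover policy pays this cost at most once, whereas a memoryless policy that tries to improve on the baseline pays it repeatedly.

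**Theorem 3** (Limits of improvement without memory). *Let $H\ge6$ and $\delta\in(0,1)$. Consider any learner in the setting of Section 4.1 whose outputs are stationary ($\alpha=1$) or Markov ($\alpha=1/2$). There are a number $c\in[\xi/432,\ \xi/192]$ and an instance with two actions and $O(H^2(n+\log(H/\delta)))$ states such that*

$$\tilde\rho-\rho(\pi_b)\ge\frac{cH^\alpha}{600},$$

*while, with probability at least $1-\delta$, the learner's output $\widehat\pi$ satisfies*

$$\rho(\widehat\pi)-\rho(\pi_b)\le3c.$$

We have not optimized the constants.

### 4.3. Minimax rates

**Theorem 4** (Minimax regret). *Let $H\ge6$, $0\le\epsilon\le1/H$ and $0<\eta\le R_{max}$. For the policy class with exponent $\alpha\in\{0,\frac12,1\}$, let $\zeta_\alpha$ be the infimum of the regrets that a learner can guarantee with probability $0.9$ on every finite MDP and every $(\epsilon,\eta)$-accurate input. Then, with absolute constants,*

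$$\zeta_\alpha=\Theta\big(\epsilon HV_{max}+\eta H^\alpha\big).$$

When $\eta=\epsilon V_{max}$, the stated range is exactly the one in which the source paper's bound is at most the trivial bound $2V_{max}$. That bound is then optimal, and can be reached without memory. The three classes separate when the model is much more accurate than the values.

**Corollary 1** (Number of returns). *There is an absolute constant $c_1>0$ with the following property. Let $H\ge6$ and $0<\zeta<c_1H^\alpha R_{max}$. Suppose that the model is exact outside $\mathfrak B$, and that each bootstrapped pair is observed only through $N$ independent returns. To guarantee regret $\zeta$ with probability $0.9$ using the class with exponent $\alpha$,*

$$N=\Omega\Big(\frac{H^{2\alpha}V_{max}^2}{\zeta^2}\Big)\ \text{is necessary, and}\ \ N=O\Big(\frac{H^{2\alpha}V_{max}^2}{\zeta^2}\log(2|\mathcal X||\mathcal A|)\Big)\ \text{is sufficient.}$$

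Transitions narrow the gap but do not close it. With $n$ returns and $n$ transitions per bootstrapped pair, stationary policies still suffer regret $\Omega(V_{max}\min\{1,\sqrt{H/n}\})$, by (9) in Appendix B.5. The handover achieves $\tilde O(V_{max}/\sqrt n)$ from the returns alone.

## 5. Conclusion and future work

With an accurate model on the frequent pairs, the handover of $Q^{\pi_b}$-SPIBB-1 is necessary for the best guarantee. In the worst case, replacing it by a clock multiplies the effect of value errors by $\sqrt H$, and dropping the clock as well multiplies it by $H$. More than one bit of memory improves only the constants.

Three questions remain open. The first is whether a deterministic learner can reach the Markov rate. The second is the Markov rate for $\eta>R_{max}$. The third is whether a separation persists when the whole dataset consists of baseline trajectories that the learner reads in full. Such trajectories carry information beyond (1), and would reveal the subsets hidden in our examples.

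## A. Proofs of the upper bounds (Section 3)

### A.1. Value function bounds

Let $(Tf)(x,a)=R^*(x,a)+\gamma\sum_{x'}P^*(x'|x,a)f(x')$, so that $TV^b=Q^b$. If $\|f\|_\infty\le V_{max}$, then $\|Tf\|_\infty\le V_{max}$. Since $\epsilon R_{max}+\gamma\epsilon V_{max}=\Delta$, condition (1) gives

$$Tf\le Ff\le Tf+2\Delta\ \text{ outside }\mathfrak B,\qquad Q^b\le Ff\le Q^b+2\eta\ \text{ on }\mathfrak B.\tag{3}$$

Let $F^\circ f$ equal $Ff$ outside $\mathfrak B$ and $Q^b$ on $\mathfrak B$. Let $G$ solve $G(x)=\sum_a\pi_b(a|x)(F^\circ G)(x,a)$. This function is used only in the analysis.

**Lemma 1** (Value function bounds).

1. *$V^b\le\tilde V\le W$ and $V^b\le G\le W_b\le G+2\eta$.*
2. *$G(x)\le\sum_a\pi_b(a|x)(TG)(x,a)+2\Delta$.*
3. *If $(x,\sigma(x))\notin\mathfrak B$, then $W(x)\le(TW)(x,\sigma(x))+2\Delta$.*
4. *If $(x,\sigma(x))\in\mathfrak B$, then $W(x)\le Q^b(x,\sigma(x))+2\eta\le(TG)(x,\sigma(x))+2\eta$.*

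*Proof.* Each of $\tilde V,W,W_b,G$ is the fixed point of a monotone contraction $O$ of $[-V_{max},V_{max}]^{\mathcal X}$. For such a map, $f\le Of$ implies that $f$ is below the fixed point. Together with (3) and $TV^b=Q^b$, this gives $V^b\le\tilde V$, $\tilde V\le W$, $V^b\le G$ and $G\le W_b$. Also,

$$\|W_b-G\|_\infty\le\max\{2\eta,\ \gamma\|W_b-G\|_\infty\},$$

which completes item 1. The other items follow from (3) and $Q^b=TV^b\le TG$. □

### A.2. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Let $V$ be the value of $\sigma$ in $\tilde M$, and let $d=\max_x(W-V)(x)$. Items 3 and 4 of Lemma 1 give $d\le\max\{2\eta,\ 2\Delta+\gamma d\}$. Hence $d\le2\max\{\eta,H\Delta\}$, and the first claim follows from $\tilde V\le W$.

Since $Q^b=TV^b\le TW$, the same items give $W(x)\le(TW)(x,\sigma(x))+2\max\{\eta,\Delta\}$ at every state. Iterating this inequality proves the second claim. □

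We use the following computation twice. Consider a state that pays $R_{max}$ at each step, leaks with probability $\epsilon/2$ to an absorbing state of reward 0, and otherwise loops. If $\epsilon\le1/H$, its value falls short of $V_{max}$ by

$$d_\epsilon=V_{max}\,\frac{\gamma\epsilon H/2}{1+\gamma\epsilon H/2}\ \ge\ \frac{\gamma\epsilon HV_{max}}3.\tag{4}$$

*Proof of Proposition 1.* At $x_0$, the baseline's action pays $R_{max}$ and leads to an absorbing state $y$ of reward $R_{max}$. Thus $\rho(\pi_b)=V_{max}$. The other action loops at $x_0$ and pays $R_{max}-\kappa$, where $\kappa=\epsilon HV_{max}/5\le R_{max}$. It forms the only bootstrapped pair, and its value $V_{max}-\kappa$ is given exactly.

The estimated model is exact, except that $y$ leaks as in (4). The baseline's action is therefore valued at $V_{max}-\gamma d_\epsilon$. Since $\gamma\ge5/6$, we have $\gamma d_\epsilon>\kappa$. The algorithm loops forever and loses $H\kappa$. □

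### A.3. Proof of Theorem 2

Write $s=2\eta$ and $U=W-W_b$. Note that $\theta_{-1}=s$ and $\theta_t\ge s$.

**Two potentials.** Fix the thresholds and consider a trajectory of the resulting policy, with rewards $r_t$. Let $\ell_0=1$. Let $\ell_{t+1}=1$ if $U(x_t)>\theta_t$ and $(x_t,\sigma(x_t))\notin\mathfrak B$, and $\ell_{t+1}=0$ otherwise. Define

$$\Phi_t=\begin{cases}W(x_t)-\theta_{t-1}&\text{if }\ell_t=1,\\G(x_t)&\text{otherwise,}\end{cases}\qquad\Psi_t=\begin{cases}W(x_t)-\theta_t&\text{if }U(x_t)>\theta_t,\\G(x_t)&\text{otherwise.}\end{cases}$$

Let $\mathbb E_\pi$ denote expectation over the trajectory alone. Then

$$\Psi_t\le\mathbb E_\pi[r_t+\gamma\Phi_{t+1}\mid x_t]+2\Delta.\tag{5}$$

There are three cases to check in Lemma 1. If $U(x_t)\le\theta_t$, use item 2. If $\ell_{t+1}=1$, use item 3 and $\gamma\theta_t\le\theta_t$. In the remaining case, use item 4 and $\theta_t\ge2\eta$.

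**The cost of a new threshold.** If $\ell_t=0$, then $\Phi_t\le\Psi_t$, because $G\le W_b$.

Suppose that $\ell_t=1$. Write $\theta_t=\tau_t+sZ_t$ with $\tau_t=s\max\{Y_{t-1},1\}$, and set

$$\omega_t=\frac{(U(x_t)-\tau_t)_+}{s},\qquad h(z,\omega)=\begin{cases}z&\text{if }z<\omega,\\ \omega+1&\text{if }z\ge\omega.\end{cases}$$

If $U(x_t)>\theta_t$, then $Z_t<\omega_t$ and $\Phi_t-\Psi_t=\tau_t+sZ_t-\theta_{t-1}$. Otherwise $Z_t\ge\omega_t$, and $W_b\le G+s$ gives

$$\Phi_t-\Psi_t\le U(x_t)+s-\theta_{t-1}\le\tau_t+s(\omega_t+1)-\theta_{t-1}.$$

Moreover, $\tau_t-\theta_{t-1}=s(1-Y_{t-1})_+-s$. In all cases, therefore,

$$\Phi_t-\Psi_t\le s(1-Y_{t-1})_++s\,\ell_t\big(h(Z_t,\omega_t)-1\big).\tag{6}$$

Multiply (5) and (6) by $\gamma^t$, take expectations and sum. The sums converge, because $\theta_t=O(t+1)$ almost surely. Since $\Phi_0\ge\tilde\rho-s$, we obtain

$$\operatorname{Reg}(\pi)\le2H\Delta+s(1+A+D),\tag{7}$$

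where

$$A=\sum_{t\ge0}\gamma^t(1-Y_{t-1})_+,\qquad D=\sum_{t\ge0}\gamma^tD_t,\qquad D_t=\mathbb E_\pi\big[\ell_t(h(Z_t,\omega_t)-1)\big].$$

From now on, expectations and probabilities refer to the thresholds.

**Bounding $D$.** The law of $(\ell_t,\omega_t)$ under $\mathbb E_\pi$ depends only on $Z_0,\dots,Z_{t-1}$. For an exponential variable $Z$ of mean 1 and a fixed $\omega$, memorylessness gives $h(Z,\omega)=\mathbb E[Z\mid\min\{Z,\omega\}]$. Hence $D_t$ has conditional mean zero. As $|D_t|\le Z_t+1$, we get $\mathbb ED=0$.

For $0\le\lambda\le1/2$, Jensen's inequality also gives

$$\mathbb E[e^{\lambda D_t}\mid Z_0,\dots,Z_{t-1}]\le\mathbb Ee^{\lambda(Z-1)}=\frac{e^{-\lambda}}{1-\lambda}\le e^{\lambda^2}.$$

By iteration and Fatou's lemma, $\mathbb Ee^{\lambda D}\le e^{\lambda^2H}$. Taking $\lambda=\min\{1/2,\sqrt{\Lambda/H}\}$ shows that $D\le2\sqrt{H\Lambda}+2\Lambda$ with probability at least $1-\delta/2$.

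**Bounding $A$.** Let $L_t=\sum_{k=0}^t(1-Y_{k-1})_+$ and $S_t=\sum_{k<t}(1-Z_k)$. The recursion for $Y$ gives $Y_{t-1}=L_{t-1}-S_t$. Thus

$$L_t=\max\{L_{t-1},\,1+S_t\}=1+\max_{0\le j\le t}S_j.$$

For $\lambda>0$, we have $\mathbb Ee^{\lambda(1-Z)}=e^\lambda/(1+\lambda)\le e^{\lambda^2/2}$. By the maximal inequality for nonnegative supermartingales, $M=\sup_j(S_j-\lambda j/2)$ satisfies $\mathbb P(M>y/\lambda)\le e^{-y}$ for all $y\ge0$. Furthermore,

$$A=(1-\gamma)\sum_t\gamma^tL_t\le1+M+\lambda H/2.$$

Taking $\lambda=\sqrt{2/H}$ gives $\mathbb EA\le1+\sqrt{2H}$. Taking $\lambda=\sqrt{2\Lambda/H}$ gives $A\le1+\sqrt{2H\Lambda}$ with probability at least $1-\delta/2$.

Substituting into (7), and using $2(2+\sqrt2)<7$ and $H\ge1$, proves both claims. □

## B. Proofs of the lower bounds (Section 4)

Throughout, $H\ge6$ and $\beta=\gamma^3$. Thus $1/H\le1-\beta\le3/H$ and $\beta\ge1/2$.

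### B.1. Two switching problems

A *switching problem* consists of a finite set of sites $\mathcal U$, an initial law $\mu$, two kernels $K_0,K_1$ on $\mathcal U$, and a gain function $g:\mathcal U\to[-1,1]$. Start from $u_0\sim\mu$, with the convention $a_{-1}=1$. In round $k$, choose $a_k\in\{0,1\}$ and move to $u_{k+1}\sim K_{a_k}(\cdot|u_k)$. The payoff is

$$J=\Gamma-C,\qquad\Gamma=\mathbb E\sum_{k\ge0}\beta^kg(u_k)a_k,\qquad C=\mathbb E\sum_{k\ge0}\beta^ka_{k-1}(1-a_k).$$

Every switch from 0 to 1 is preceded by its own switch from 1 to 0. Therefore

$$S:=\sum_{k\ge0}\beta^k\,\mathbb P(a_k\ne a_{k-1})\le2C.$$

A *handover strategy* never plays 1 after 0. A *forgetful strategy* plays 1 with a conditional probability $p_k(u_k,a_{k-1})$ given the past, where

$$p_k(u,1)-p_k(u,0)\le\tfrac12\quad\text{for all }u\text{ and }k.\tag{8}$$

**Lemma 2** (The path). *There is a switching problem with $O(H)$ sites in which some handover strategy has $\Gamma\ge H/600$, and every forgetful strategy with $p_k$ independent of $k$ has $J\le0$.*

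*Proof.* The sites are $0,\dots,L$, with $L=\lfloor H/6\rfloor\ge H/12$, and $u_0=0$. Action 1 moves to $u^+=\min\{u+1,L\}$, and action 0 to $\max\{u-1,0\}$. Set $g(u)=(\beta u^+-u)/24$. Since $(1-\beta)L\le1/2$, we have $|g|\le1$ and $\beta^L\ge1/2$.

Playing 1 for $L$ rounds and then 0 forever gives $\Gamma=\beta^LL/24\ge H/576$.

Now take a forgetful strategy $p$ that does not depend on $k$. Every trajectory satisfies $\sum_k\beta^k(\beta u_{k+1}-u_k)=0$, so

$$\Gamma=\frac1{24}\,\mathbb E\sum_k\beta^k(u_k-\beta u_{k+1})(1-a_k).$$

When $a_k=0$, the factor $u_k-\beta u_{k+1}$ is zero at site 0 and at most $3/2$ elsewhere. For $u<L$, let

$$B_u=\sum_{k\ge1}\beta^k\,\mathbb P(u_{k-1}=u+1,\ u_k=u)$$

count the arrivals at $u$ from above. Then $\Gamma\le\frac1{16\beta}\sum_uB_u\le\frac18\sum_uB_u$.

Let $S_u$ be the contribution to $S$ of the rounds with $u_k=u$. We claim that $B_u\le4S_u$.

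- Suppose that $p(u,0)\ge1/4$. Each arrival from above follows action 0, so it leads to a switch with probability at least $1/4$.
- Otherwise $p(u,1)\le3/4$, by (8). Each arrival from above is preceded by its own play of action 1 at $u$. Hence $B_u$ is at most the expected discounted number of such plays. Those that follow action 0 are switches. Those that follow action 1 weigh at most three times as much as the switches from 1 to 0 at $u$, because $p(u,1)\le3(1-p(u,1))$.

This proves the claim, and so $\Gamma\le S/2\le C$. □

**Lemma 3** (The cycle). *There is a switching problem with $O(\sqrt H)$ sites in which some handover strategy has $\Gamma\ge\sqrt H/600$, and every forgetful strategy has $J\le0$.*

*Proof.* The sites form the cycle $\mathbb Z_L$, with $L=\lceil\pi\sqrt H\rceil\le4\sqrt H$, and $u_0$ is uniform. Under either action, the site moves by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. It thus remains uniform. Set $\phi(u)=\cos(2\pi u/L)$ and $g=\phi/(8L)$.

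The function $\phi$ has mean zero, and $\mathbb E\phi_+=\frac12\mathbb E|\phi|\ge\frac12\mathbb E\phi^2=\frac14$. It is an eigenfunction of the walk, with eigenvalue $\lambda=\cos^2(\pi/L)\ge1-1/H$. Play 1 forever if $\phi(u_0)>0$, and 0 forever otherwise. Since $1-\beta\lambda\le4/H$, this handover strategy has

$$\Gamma=\frac{\mathbb E\phi_+}{8L(1-\beta\lambda)}\ge\frac H{128L}\ge\frac{\sqrt H}{512}.$$

Now take a forgetful strategy and fix $k$. Let $f(u)=\mathbb P(a_k=1\mid u_k=u)$ and $o=\max f-\min f$. Since $g$ has mean zero, we may subtract the midpoint of the range of $f$, which gives

$$\mathbb E[g(u_k)a_k]\le\frac o{16L}.$$

Next, let

$$w(u)=\mathbb P(a_k=1\mid u_{k+1}=u)=\tfrac14f(u-1)+\tfrac12f(u)+\tfrac14f(u+1).$$

Both $w(u)$ and $1-w(u)$ are at least $\frac14|f(u+1)-f(u)|$. By (8), the probability of a switch in round $k+1$, given $u_{k+1}=u$, is

$$w(u)\big(1-p_{k+1}(u,1)\big)+\big(1-w(u)\big)p_{k+1}(u,0)\ \ge\ \tfrac12\min\{w(u),1-w(u)\}\ \ge\ \tfrac18|f(u+1)-f(u)|.$$

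The total variation of $f$ around the cycle is at least $2o$, so $\mathbb P(a_{k+1}\ne a_k)\ge o/(4L)$. Therefore

$$\mathbb E[g(u_k)a_k]\le\tfrac14\,\mathbb P(a_{k+1}\ne a_k).$$

Summing over $k$ gives $\Gamma\le S/(4\beta)\le C$. □

### B.2. Embedding a switching problem in an MDP

Fix a switching problem. Let $q=\lceil H\rceil$ and $b=\xi/(48R_{max})$, and let $m$ be an integer chosen in Lemma 5.

Each site $u$ has two *hub* states $h_{u,0},h_{u,1}$ and a *pool* of $m$ groups of $q$ states. Exactly one state in each group is *marked*. The marks are the only unknown part of the MDP.

The actions are 0 and 1, and the baseline always plays 0. The action matters only in pool states. The dynamics are as follows.

- From $x_0$, move to $h_{u,1}$ with $u\sim\mu$.
- From $h_{u,1}$, move to a uniform state of the pool of $u$. From $h_{u,0}$, move to a uniform marked state of that pool.
- From a pool state of $u$ under action $a$, with probability $\gamma$ move to $h_{u',a}$, where $u'\sim K_a(\cdot|u)$. With probability $1-\gamma$, *exit* with a random sign.
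- The mean of that sign is $b\,g(u)$ if $a=1$. If $a=0$, it is $0$ in a marked state and $-b$ in an unmarked state.
- An exit of sign $\pm$ passes through two successive waiting states, each left with probability $1-\gamma$ per step. It ends in an absorbing state of reward $\pm R_{max}$.

All other rewards are zero. The waiting states blur the exit time, so that a return says little about the first transition.

The set $\mathfrak B$ consists of action 0 in pool states and both actions in the hubs $h_{u,0}$. The model outside $\mathfrak B$ does not depend on the marks. Set

$$c=\frac{\gamma^5}{(1+\gamma)^2}\,bR_{max}.$$

For $\gamma\ge5/6$, the fraction lies in $[\frac19,\frac14]$, so $c\in[\xi/432,\ \xi/192]$.

The pool state of round $k$ is visited at time $2k+2$. For a Markov policy $\pi$, let $p_k(u,1)$ be the average of $\pi_{2k+2}(1|\cdot)$ over the pool of $u$. Let $p_k(u,0)$ be its average over the marked states of that pool.

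**Lemma 4** (Performance in the embedding). *We have $\rho(\pi_b)\ge-c$. Every handover strategy satisfies $\tilde\rho-\rho(\pi_b)\ge c\,\Gamma$. Every Markov policy satisfies $\rho(\pi)\le c(J+1)$, where $J$ is the payoff of the strategy $(p_k)$ just defined.*

*Proof.* The first waiting state has value $\pm\gamma^2V_{max}/(1+\gamma)^2$. Round $k$ is reached with probability $\gamma^k$, whatever the sites, marks and actions. Summing over the round in which the exit occurs gives

$$\rho(\pi)=c\ \mathbb E\sum_k\beta^k\Big(g(u_k)a_k-(1-a_k)\,\mathbf 1\{\text{the pool state of round }k\text{ is unmarked}\}\Big),$$

where the expectation is for the process run without exits.

In particular, $\rho(\pi_b)=-c(1-1/q)$. A handover strategy meets no bootstrapped pair before its first action 0 in a pool, and agrees with $\pi_b$ from then on. Its performance is therefore at most $\tilde\rho$. Its decisions ignore the position within a pool, so this performance is at least $c\,\Gamma-c(1-1/q)$.

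Under a Markov policy, each hub draws the pool state afresh. Hence $(u_k,a_k)$ evolves as in the switching problem under $(p_k)$. The indicator above equals $a_{k-1}$, except when $a_{k-1}=1$ and a marked state is drawn. This exception has probability at most $1/q$ in each round. It adds at most $1/(q(1-\beta))\le1$ to $J$. □

### B.3. The marks stay hidden

Let $k_0=\lceil H\log(2H)\rceil$.

**Lemma 5** (Learned policies are forgetful). *Let $m\ge\max\{16n,\ 32\log(|\mathcal U|(k_0+1)/\delta)\}$, and draw the mark of each group independently and uniformly. For any learner with Markov outputs, with probability at least $1-\delta$, inequality (8) holds for all $u$ and all $k<k_0$.*

*Proof.* **One state.** We bound the total variation distance between the observations at a pool state when it is marked and when it is unmarked. We use $\mathrm{KL}\le\chi^2$ and Pinsker's inequality.

*The table.* The two values of $Q^b$ differ by $c/\gamma^2\le bR_{max}/4$. The table entry thus contributes at most $bR_{max}/(8\eta)$.

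*The transitions.* One transition has $\chi^2$-divergence $b^2/H$ from the marked law. The $n$ transitions contribute at most $b\sqrt{n/(2H)}$.

*The returns.* Let $j$ be the number of completed rounds before the exit, and $d$ the total number of self-loops in the waiting states. These variables are independent, with laws $\gamma^j/H$ and $(d+1)\gamma^d/H^2$. The return is $\pm\gamma^{l+3}V_{max}$, where $l=2j+d$. Let $s_l$ be the probability of a given $l$, and $s_l'$ the probability of that $l$ together with $j=0$. Then

$$s_l=H^{-3}\sum_{0\le j\le l/2}\gamma^{l-j}(l-2j+1)\ge\frac{\gamma^l(l+1)^2}{4H^3},\qquad s'_l=\frac{\gamma^l(l+1)}{H^3}.$$

After the first round, every pool state visited by the baseline is marked. Hence $(l,\pm)$ has probability $s_l/2$ from a marked state, and $(s_l\mp bs_l')/2$ from an unmarked one. The $\chi^2$-divergence is

$$b^2\sum_l\frac{(s'_l)^2}{s_l}\le\frac{4b^2}{H^3}\sum_l\gamma^l=\frac{4b^2}{H^2}.$$

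The $N$ returns contribute at most $b\sqrt{2N}/H$.

By the definitions of $b$ and $\xi$, the three contributions total at most $\frac1{48}\big(\frac18+\frac1{\sqrt2}+\sqrt2\big)\le\frac1{16}$. None of these laws depends on whether any other state is marked.

**One group.** Moving the mark of a group changes the observation law at two states. It therefore changes the law of the group's observations by at most $1/8$ in total variation.

Let $e$ be the total variation distance between the uniform law and the posterior of the mark given the group's observations. Its mean is the distance between the joint law of the mark and these observations and the product of their marginals. By convexity, $\mathbb Ee\le1/8$.

The variables $e$ are independent across groups and lie in $[0,1]$. By Hoeffding's inequality, their average over a given pool is at most $1/4$, except with probability $\exp(-m/32)$.

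**One pool.** At the hub $h_{u,0}$, the laws of the table entries and returns do not depend on the marks. The $2n$ transitions reveal the marks of at most $2n\le m/8$ groups, chosen independently of the marks and of the other observations.

Condition on all observations and on the learner's random seed. The policy, and hence $p_k(u,1)$, is then fixed. The marks remain independent, and the unrevealed ones have the posteriors described above. If the average of $e$ over the pool is at most $1/4$, the conditional mean of $p_k(u,0)$ is at least $p_k(u,1)-\frac14-\frac18$.

Finally, $p_k(u,0)$ is an average of $m$ conditionally independent variables in $[0,1]$. It falls more than $1/8$ below its conditional mean with probability at most $\exp(-m/32)$. A union bound over the $|\mathcal U|(k_0+1)$ exceptional events finishes the proof. □

### B.4. Proof of Theorem 3

Embed the path if $\alpha=1$, and the cycle if $\alpha=1/2$. Take the smallest $m$ allowed by Lemma 5. The number of states is $O(|\mathcal U|qm)=O(H^2(n+\log(H/\delta)))$. For every choice of marks, Lemmas 2 to 4 give $\tilde\rho-\rho(\pi_b)\ge cH^\alpha/600$.

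By averaging, there is a fixed choice of marks for which the event of Lemma 5 has probability at least $1-\delta$. We work on this event.

A stationary output induces a forgetful strategy that does not depend on $k$, so $J\le0$ by Lemma 2.

For a Markov output, replace $p_k$ by zero for all $k\ge k_0$. The resulting strategy is forgetful. Each round pays a number in $[-1,1]$, so this replacement changes $J$ by at most $2H\beta^{k_0}\le1$. Thus $J\le1$ by Lemma 3.

In both cases, Lemma 4 gives $\rho(\widehat\pi)\le2c\le\rho(\pi_b)+3c$. □

### B.5. Proofs of Theorem 4 and Corollary 1

We first record two standard two-point bounds, valid for all three policy classes.

**Value error.** Let $x_0$ have two bootstrapped actions of reward zero, leading to absorbing states of reward $\pm R_{max}$. The mean sign is $b'=\xi/(12V_{max})$ for one action and $-b'$ for the other.

Consider the two ways of assigning these means. In the setting of Section 4.1, the two table entries contribute at most $2b'V_{max}/\eta\le1/6$ to the total variation distance between the observation laws. The samples reveal $2(N+n)$ signs, each with KL divergence at most $5b'^2$. They contribute at most $b'\sqrt{5(N+n)}\le\sqrt{10}/12$.

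The total is below $1/2$. In one of the two instances, the learner therefore gives weight at least $1/2$ to the worse action with probability at least $1/4$. Its regret is then at least $\gamma b'V_{max}\ge\xi/15$.

Use this bound when $H^\alpha\le3600$. Otherwise, Theorem 3 with $\delta=1/2$ gives regret at least $cH^\alpha/1200$. Hence there is an absolute constant $c_1>0$ such that every learner for the class with exponent $\alpha$ satisfies, on some instance,

$$\mathbb P\big(\operatorname{Reg}(\widehat\pi)\ge c_1H^\alpha\xi\big)\ge\tfrac14.\tag{9}$$

**Model error.** Let $\mathfrak B=\emptyset$, and let two actions at $x_0$ lead to two states of reward $R_{max}$. The input describes both states as absorbing, while one of them leaks as in (4). The input is the same whichever state leaks. In one of the two cases, the regret is thus at least $\gamma d_\epsilon/2\ge\epsilon HV_{max}/9$ with probability at least $1/2$.

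*Proof of Theorem 4.* The upper bounds are Theorems 1 and 2, with $\delta=0.1$. For the lower bounds, take $N=n=0$ in (9). Then $\xi=\eta$, and the random input is always $(\epsilon,\eta)$-accurate, so $\zeta_\alpha\ge c_1\eta H^\alpha$. The model error example gives $\zeta_\alpha\ge\epsilon HV_{max}/9$. The larger of these two bounds is at least half their sum. □

*Proof of Corollary 1.* By Hoeffding's inequality, averaging the returns gives a $(0,\eta)$-accurate input with probability at least $0.95$, where

$$\eta=V_{max}\sqrt{\frac{2\log(40|\mathcal X||\mathcal A|)}N}.$$

Sufficiency follows from Theorems 1 and 2, with $\delta=0.05$.

For necessity, apply (9) with $\eta=\infty$ and $n=0$. It forces $\zeta\ge c_1H^\alpha\min\{R_{max},\ V_{max}/\sqrt N\}$. Since $\zeta<c_1H^\alpha R_{max}$, we obtain $N\ge c_1^2H^{2\alpha}V_{max}^2/\zeta^2$. □
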